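# A Short Proof of the Limit Theorems for ASE Based Bandwidth Selection in Nadaraya-Watson Regression

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For the Nadaraya-Watson estimator with random design, Kim (2001) gave central limit theorems at the rate $n^{-3/10}$ for the cross validation bandwidth and for the minimizer of the average square error (ASE). We give a short, self-contained proof of both theorems. Once the design is fixed, both criteria are banded quadratic forms in independent errors, and one variance bound yields consistency and linearization together. We assume a compactly supported kernel with Hölder second derivative and a nondegenerate bias-variance trade-off. Near the support of the weight, we assume a $C^2$ regression function, a positive $C^1$ design density, a continuous conditional variance and a bounded conditional fourth error moment. Bandwidths range over $[n^{-1+\delta},n^{-\delta}]$.

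*Keywords:* Cross validation, Kernel regression, ASE, Quadratic forms

## 1. Introduction

Consider independent copies $(X_i,Y_i)$, $i\ge1$, of a pair $(X,Y)$ of real random variables, and put $m(x)=E(Y|X=x)$. With $K_h(u)=h^{-1}K(u/h)$, the Nadaraya-Watson estimator of $m$ is

$$\hat m_h(x)=\frac{\sum_{i=1}^nK_h(x-X_i)Y_i}{\sum_{i=1}^nK_h(x-X_i)}.$$

Let $\hat m_{j,h}$ be the estimator computed without the $j$th pair, and let $w$ be a weight function. The best bandwidth for the sample at hand, $\hat h_0$, minimizes the ASE

$$d_A(h)=n^{-1}\sum_j[\hat m_h(X_j)-m(X_j)]^2w(X_j).$$

The cross validation bandwidth $\hat h$ minimizes

$$CV(h)=n^{-1}\sum_j[Y_j-\hat m_{j,h}(X_j)]^2w(X_j).$$

For equally spaced designs, Härdle, Hall and Marron (1988), following Rice (1984), found the limit law of $\hat h-\hat h_0$. Benhenni, Girard and Louhichi (2020) treated martingale difference errors. The only proof we know of the two theorems below for random design is that of Kim (2001). It uses moment bounds of all orders, a uniformity argument built on them, a preliminary rate for the minimizers, and three lemmas comparing the criteria with modified versions. It takes consistency from Härdle and Marron (1985) and Marron and Härdle (1986).

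Two more recent papers are related. Barreiro-Ures, Cao and Francisco-Fernández (2021) study a modified criterion with a nonrandom denominator. Lee, Ryu, Lee and Jeon (2027) obtain the first order limit of $L$-fold cross validation bandwidths. Their conditions on the model are essentially those used here, and they also work with the derivative $h\,d/dh$.

The present proof uses none of these results. We condition on the design, so the random denominator becomes a known number and stays in the weights. Then $d_A$ and $CV$ are two cases of one quadratic form. A variance bound for this form and its first two derivatives replaces the higher moment bounds, the uniformity argument for the errors, the preliminary rate and the imported consistency theorems.

The expansion of the first order condition, and the split into linear and quadratic parts, are taken from Härdle *et al.* (1988). The one-dimensional Sobolev inequality and Bernstein's method of blocks are classical devices. Our contribution is the shorter argument obtained by combining them.

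## 2. Asymptotic results

Let $f$ be the density of $X$, let $\hat f_h(x)=n^{-1}\sum_iK_h(x-X_i)$, and put $\epsilon_i=Y_i-m(X_i)$. As in Kim (2001), the deterministic benchmark $h_0^*$ minimizes

$$d_M^*(h)=E\Big\{n^{-1}\sum_j[\hat m_h(X_j)-m(X_j)]^2\hat f_h(X_j)^2f(X_j)^{-2}w(X_j)\Big\}.$$

All three minimizations are over $H_n=[n^{-1+\delta},n^{-\delta}]$, with $0<\delta<1/5$ fixed. Any measurable choice of minimizers is allowed. Terms with $w(X_j)=0$ are omitted. Almost surely the remaining denominators are positive for large $n$ (Lemma 2), so the convention for $0/0$ does not matter.

The leading term of the risk will be $A(h)=C_1(nh)^{-1}+C_2h^4$, where

$$B=\Big(\frac{m''}{2}+\frac{m'f'}{f}\Big)\int u^2K,\qquad C_1=\int K^2\int\sigma^2w,\qquad C_2=\int B^2wf,$$

and $\sigma^2(x)=E(\epsilon_1^2|X_1=x)$. Its minimizer is $h_m=c_0n^{-1/5}$, with $c_0=(C_1/4C_2)^{1/5}$.

The weight $w\ge0$ is bounded and measurable, with compact support contained in an open set $U$. We assume the following.

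(a) On $U$, $\sigma^2$ is continuous and $E(\epsilon_1^4|X_1=x)$ is bounded.

(b) $K$ is a symmetric probability density with compact support, and $K''$ is Hölder continuous.

(c) $m$ is $C^2$ on $U$.

(d) $f$ is positive and $C^1$ on $U$, and $C_1,C_2>0$.

Conditions (a)-(c) cover Kim's model, in which the errors are iid, independent of the design, with all moments finite. Kim lists no conditions on $f$ or $w$. However, his argument divides by $f$, uses a uniform rate for $\hat f_h$, and needs $0<c_0<\infty$. Condition (d) makes such requirements explicit.

Put $P(u)=-(uK(u))'$, $c_3=20C_2c_0^2$, $I_1=\int\sigma^2B^2w^2f$, $I_2=\int\sigma^4w^2$, and

$$S(F,G)=c_3^{-2}\Big(16c_0^2I_1+8c_0^{-3}I_2\int FG\Big).$$

**Theorem 1.** *Under (a)-(d), $n^{3/10}(\hat h-\hat h_0)\to N(0,\sigma_1^2)$ in distribution, where $\sigma_1^2=S(P,P)$.*

The second theorem compares $\hat h_0$ with the deterministic benchmark. Here $*$ denotes convolution.

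**Theorem 2.** *Under (a)-(d), $n^{3/10}(\hat h_0-h_0^*)\to N(0,\sigma_2^2)$ in distribution, where $\sigma_2^2=S(K*P,K*P)$.*

The proof shows that the two limits hold jointly, with covariance $-S(P,K*P)$. They also hold conditionally on almost every design sequence.

For uniform design and constant variance, these constants are those of Härdle *et al.* (1988). For general $f$ they differ from the expressions printed in Kim (2001), which omit the bias term $m'f'/f$ and carry other powers of $f$. Our $C_1$ and $C_2$ are the weighted forms of the usual Nadaraya-Watson constants; compare Barreiro-Ures *et al.* (2021, Section 3).

## 3. Proofs

We take $K$ to be supported in $[-1,1]$; a larger support only changes constants. Fix a compact set $J\subset U$ whose interior contains the support of $w$.

We fix a design sequence outside a null set, arising from countably many uses of Lemma 1, the Borel-Cantelli lemma and the strong law. The errors are then independent and centered. The symbols $E_\epsilon$ and $o_p$ refer to this conditional law. Conditional convergence in distribution implies unconditional convergence, by bounded convergence.

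Let $\theta=0$ refer to ASE and $\theta=1$ to cross validation. For $X_j\in J$, let $a_{ji}$ be the weight of $Y_i$ in $\hat m_h(X_j)$ if $\theta=0$, and in $\hat m_{j,h}(X_j)$ if $\theta=1$. Thus $\theta a_{jj}=0$. Put

$$w_j=w(X_j),\qquad b_j=\sum_ia_{ji}[m(X_i)-m(X_j)],\qquad e_j=b_j+\sum_ia_{ji}\epsilon_i,$$

$$R_\theta(h)=n^{-1}\sum_jw_j(e_j^2-2\theta e_j\epsilon_j).$$

Then $R_0=d_A$, and $R_1$ differs from $CV$ by a term free of $h$. Expanding gives $R_\theta=M_\theta+Z_\theta$, where

$$M_\theta=n^{-1}\sum_jw_j\Big(b_j^2+\sum_ia_{ji}^2\sigma^2(X_i)\Big),\qquad Z_\theta=\sum_i\ell_i\epsilon_i+\sum_{i,k}q_{ik}(\epsilon_i\epsilon_k-E_\epsilon\epsilon_i\epsilon_k),\tag{3.1}$$

$$\ell_i=\frac2n\Big(\sum_jw_jb_ja_{ji}-\theta w_ib_i\Big),\qquad q_{ik}=\frac1n\Big(\sum_jw_ja_{ji}a_{jk}-\theta(w_ia_{ik}+w_ka_{ki})\Big).\tag{3.2}$$

The lemmas below use the notation

$$\partial=h\frac{d}{dh},\qquad r=h^4+\frac1{nh},\qquad\eta=\frac{\log n}{\sqrt{nh}},\qquad\rho=h\log n+\eta.$$

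Note that $\rho\to0$ uniformly on $H_n$ and that $h\eta\le\rho\sqrt r$.

We write $g=O_2(\gamma)$ if $g$, $\partial g$ and $\partial^2g$ are all $O(\gamma)$, and define $o_2$ likewise. Bounds are for large $n$, uniformly in $h\in H_n$, in points of $J$, and in indices. The product and quotient rules give $O_2(\gamma)O_2(\gamma')=O_2(\gamma\gamma')$ and $(1+O_2(\rho))^{-1}=1+O_2(\rho)$.

We have $\partial K_h=P_h$. More generally, for $s\le2$ and $p=1,2$,

$$\partial^s[K_h(u)^p]=h^{-p}G(u/h)\tag{3.3}$$

for some Hölder continuous $G$ supported in $[-1,1]$.

**Lemma 1.** *Let $\psi_\xi$, $\xi=(x,z,h)\in J\times J\times H_n$, be measurable functions such that, for some $C,\alpha>0$,*

$$|\psi_\xi(y)|\le C\,1\{|y-x|\le2h\},\qquad|\psi_\xi(y)-\psi_{\xi'}(y)|\le n^C|\xi-\xi'|^\alpha.$$

*Then for almost every design, uniformly in $\xi$,*

$$(nh)^{-1}\sum_i\psi_\xi(X_i)=h^{-1}\int\psi_\xi f+O(\eta).$$

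**Proof:** The sum $\sum_i\psi_\xi(X_i)$ has bounded terms and variance $O(nh)$. By Bernstein's inequality, it deviates from its mean by more than $\sqrt{nh}\log n$ with probability at most $2\exp(-c\log^2n)$. A union bound and the Borel-Cantelli lemma give the claim on a net of mesh $n^{-p}$ with polynomially many points. For large fixed $p$, moving to the nearest net point changes the centered sum by at most 2, and $h$ by a factor of at most 2. □

We apply Lemma 1 only to $\psi_\xi(y)=G((y-x)/h)g(y)$. Here $G$ is Hölder continuous and supported in $[-2,2]$, and $g(y)$ is one of

$$1,\qquad\sigma^2(y),\qquad[m(y)-m(x)]/h,\qquad P((y-z)/h).$$

Taking $g=1$ and $G\ge1_{[-1,1]}$ shows that

$$\text{each interval }[x-h,x+h],\ x\in J,\text{ contains }O(nh)\text{ design points.}\tag{3.4}$$

Next define

$$\beta(x)=\frac1{f(x)}\int K_h(x-y)[m(y)-m(x)]f(y)\,dy,\qquad v(x)=\frac1{nf(x)^2}\int K_h(x-y)^2\sigma^2(y)f(y)\,dy.$$

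Uniformly for $x\in J$,

$$[m(y)-m(x)]f(y)=(m'f)(x)(y-x)+(m''f/2+m'f')(x)(y-x)^2+o((y-x)^2).$$

Also $f$ is locally Lipschitz and $\sigma^2f$ is continuous. In the integrals, derivatives in $h$ fall only on the kernel, so by (3.3) they preserve the order of the remainders. Hence

$$\int K_h(x-y)f(y)\,dy=f(x)+O_2(h),\qquad\beta=h^2B+o_2(h^2),\qquad v=\frac{\sigma^2\int K^2}{nhf}+o_2\Big(\frac1{nh}\Big).\tag{3.5}$$

**Lemma 2.** *For $X_j\in J$, apart from the entry $a_{jj}=0$ when $\theta=1$,*

$$a_{ji}=\frac{K_h(X_j-X_i)}{nf(X_j)}\,(1+O_2(\rho)).$$

*Moreover, $b_j=\beta(X_j)+O_2(\rho\sqrt r)$ and $\sum_ia_{ji}^2\sigma^2(X_i)=v(X_j)+O_2(\rho r)$.*

**Proof:** Lemma 1, (3.3) and (3.5) give

$$\begin{aligned}
n^{-1}\sum_iK_h(x-X_i)&=f(x)+O_2(\rho),\\
n^{-1}\sum_iK_h(x-X_i)[m(X_i)-m(x)]&=f(x)\beta(x)+O_2(h\eta),\\
n^{-2}\sum_iK_h(x-X_i)^2\sigma^2(X_i)&=f(x)^2v(x)+O_2(\eta/(nh)).
\end{aligned}$$

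Set $x=X_j$. Deleting the $j$th term changes these sums by $O_2((nh)^{-1})$, $0$ and $O_2((nh)^{-2})$, which the remainders absorb. Now divide by the first sum or its square, using $\beta=O_2(\sqrt r)$ and $v=O_2(r)$. □

We shall twice use the identity $A(th_m)/A(h_m)=(4/t+t^4)/5$. It implies:

$$\text{if }\sup_{H_n}|g_n/A-1|\to0,\text{ then minimizers of }g_n\text{ over }H_n\text{ are }h_m(1+o(1)).\tag{3.6}$$

In particular, such minimizers are eventually interior points of $H_n$.

**Lemma 3.** *We have $M_\theta=A+o_2(r)$, $h_0^*/h_m\to1$, and $\partial M_\theta(h_0^*)=o(n^{-9/10})$.*

**Proof:** Put $\Gamma=w(\beta^2+v)$. We claim that

$$M_\theta=n^{-1}\sum_j\Gamma(X_j)+O_2(\rho r),\qquad d_M^*=\int\Gamma f+O_2(\rho r).\tag{3.7}$$

The first relation follows from Lemma 2. For the second, use

$$[\hat m_h(x)-m(x)]\hat f_h(x)=n^{-1}\sum_iK_h(x-X_i)[Y_i-m(x)].$$

Given only $X_j=x$, the summands are independent and the $j$th is centered. The second moment of this expression, divided by $f(x)^2$, is therefore

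$$\frac{(n-1)(n-2)}{n^2}\beta(x)^2+\frac{n-1}nv(x)+\frac{K(0)^2\sigma^2(x)}{(nhf(x))^2}+\frac{n-1}{n^2f(x)^2}\int K_h(x-y)^2[m(y)-m(x)]^2f(y)\,dy.$$

The last two terms are $O_2((nh)^{-2})$ and $O_2(h/n)$. Integrating against $wf$ proves (3.7).

By (3.5) and the strong law for $wB^2$ and $w\sigma^2/f$, both expressions in (3.7) equal $A+o_2(r)$. Since $A\asymp r$, (3.6) gives $h_0^*/h_m\to1$, and so $\partial d_M^*(h_0^*)=0$ for large $n$.

At the nonrandom point $h_0^*$ we have $\rho r=O(n^{-1}\log n)$, and the variables $\partial\Gamma(X_j)$ are iid and bounded by $Cn^{-4/5}$. By Bernstein's inequality, their average differs from $\int(\partial\Gamma)f$ by more than $n^{-1}$ with probability at most $2\exp(-cn^{3/5})$. The Borel-Cantelli lemma and (3.7) now give $\partial M_\theta(h_0^*)=O(n^{-1}\log n)$. □

**Lemma 4.** *With $\bar w=n^{-1}\sum_j|w_j|$,*

$$E_\epsilon(\partial^sZ_\theta)^2\le C\bar w\,r/n,\qquad s=0,1,2.\tag{3.8}$$

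*This holds also for signed bounded weights with compact support in the interior of $J$, and $C$ depends on the weight only through a bound on $|w|$.*

**Proof:** By Lemma 2, $b_j=O_2(\sqrt r)$ and $a_{ji}=O_2((nh)^{-1})$. Also $a_{ji}$ and its derivatives vanish unless $|X_i-X_j|\le h$. Thus (3.2) and (3.4) give

$$\begin{aligned}
\max_i|\partial^s\ell_i|&\le C\sqrt r/n,&\sum_i|\partial^s\ell_i|&\le C\bar w\sqrt r,\\
\max_{i,k}|\partial^sq_{ik}|&\le C/(n^2h),&\sum_{i,k}|\partial^sq_{ik}|&\le C\bar w.
\end{aligned}\tag{3.9}$$

Only indices with $X_i,X_k\in J$ occur, and $\partial^sq_{ik}=0$ unless $|X_i-X_k|\le2h$.

The linear part, the diagonal part and the part $i<k$ of $\partial^sZ_\theta$ are each sums of orthogonal terms. By (a),

$$E_\epsilon(\partial^sZ_\theta)^2\le C\sum_i(\partial^s\ell_i)^2+C\sum_{i,k}(\partial^sq_{ik})^2\le C\bar w\Big(\frac rn+\frac1{n^2h}\Big).$$

Finally, $1/(n^2h)\le r/n$. □

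**Lemma 5.** *Let $T_\theta=n^{9/10}\partial Z_\theta(h_0^*)$ and $G_\theta=K*P-\theta P$. Then $(T_0,T_1)$ converges in distribution to a centered normal vector with covariances*

$$16c_0^4I_1(1-\theta)(1-\theta')+8c_0^{-1}I_2\int G_\theta G_{\theta'}.\tag{3.10}$$

**Proof:** Throughout, $h=h_0^*$. Put $\lambda_i=n^{9/10}\partial\ell_i$ and $\kappa_{ik}=n^{9/10}\partial q_{ik}$. By (3.9),

$$\lambda_i^2\le C/n,\qquad\kappa_{ik}^2\le C/(n^2h).\tag{3.11}$$

The diagonal part of $T_\theta$ has variance $O((nh)^{-1})$, so we discard it. What remains is $\sum_i\lambda_i\epsilon_i+2\sum_{i<k}\kappa_{ik}\epsilon_i\epsilon_k$.

*Covariances.* With primes referring to $\theta'$, the covariance is

$$\sum_i\lambda_i\lambda_i'\sigma^2(X_i)+2\sum_{i\ne k}\kappa_{ik}\kappa_{ik}'\sigma^2(X_i)\sigma^2(X_k).\tag{3.12}$$

Suppose first that $w$ is continuous. Lemma 2 and (3.5) give $\partial^sb_j=2^sh^2B(X_j)+o(h^2)$. In the sums over $j$ in (3.2), we may replace $w$, $B$ and $f$ by their values at $X_i$, and then apply Lemma 1. Since $\int K=1$ and $\int P=0$, this yields

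$$\partial\sum_jw_jb_ja_{ji}=2h^2(wB)(X_i)+o(h^2),$$

$$\partial\sum_jw_ja_{ji}a_{jk}=\frac2n\,\frac wf(X_i)\,(K*P)_h(X_i-X_k)+o\Big(\frac1{nh}\Big).$$

The at most two terms missing when $\theta=1$ are absorbed by the remainders. Adding the terms of (3.2) that carry the factor $\theta$, we get, uniformly in $i\ne k$,

$$n^{1/2}\lambda_i=4c_0^2(1-\theta)(wB)(X_i)+o(1),\qquad n^{9/10}\kappa_{ik}=\frac2{c_0}\,\frac wf(X_i)\,G_\theta\Big(\frac{X_i-X_k}h\Big)+o(1).$$

Only $O(n^{9/5})$ pairs contribute to (3.12). By Lemma 1,

$$\sum_{k\ne i}(G_\theta G_{\theta'})\Big(\frac{X_i-X_k}h\Big)=nh\Big(f(X_i)\int G_\theta G_{\theta'}+o(1)\Big).$$

Continuity of $\sigma^2$ and the strong law for the sum over $i$ now show that (3.12) tends to (3.10).

For general $w$, take uniformly bounded continuous functions $w^{(p)}\to w$ in $L^1$, supported in the interior of $J$. With $h$ and $c_0$ held fixed, $T_\theta$ is linear in the weight. By (3.8) and the strong law, replacing $w$ by $w^{(p)}$ changes $T_\theta$ by a variable whose second moment has upper limit at most $C\int|w-w^{(p)}|f$. The integrals $I_1,I_2$ converge as $p\to\infty$, so (3.10) follows.

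*Normality.* Any fixed linear combination of $T_0$ and $T_1$ has the same form, with coefficients satisfying (3.11). Cut the line into cells of length $\sqrt h$. Only $O(h^{-1/2})$ cells meet $J$, and by (3.4) each holds $O(n\sqrt h)$ design points of $J$.

A pair with $\kappa_{ik}\ne0$ that lies in two different cells is within $2h$ of a cell boundary. There are $O(h^{-1/2}(nh)^2)$ such pairs. By (3.11) their contribution has variance $O(\sqrt h)$, so we discard them too. We are left with a sum of independent centered variables $V_c$, one for each cell.

For martingale differences $D_k$, the inequality of Burkholder (1973) and Minkowski's inequality give

$$\Big\|\sum D_k\Big\|_4^2\le C\Big\|\sum D_k^2\Big\|_2\le C\sum\|D_k\|_4^2.$$

Apply this within a cell to $D_k=\epsilon_k(\lambda_k+2\sum_{i<k}\kappa_{ik}\epsilon_i)$, and again to the inner sum. With indices restricted to the cell,

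$$\|V_c\|_4^2\le C\Big(\sum\lambda_k^2+\sum\kappa_{ik}^2\Big)=O(\sqrt h).$$

Hence $\sum_cE_\epsilon V_c^4=O(\sqrt h)\to0$. Since the variances converge, Lyapunov's theorem and the Cramér-Wold device complete the proof. □

We can now prove the theorems. Let $h_{(\theta)}$ be the minimizer of $R_\theta$, so that $h_{(0)}=\hat h_0$ and $h_{(1)}=\hat h$.

*Consistency.* A $C^1$ function $g$ on an interval of length at least one satisfies

$$\sup g^2\le\int g^2+2\int|gg'|\le2\int(g^2+g'^2).$$

Apply this to $Z_\theta/r$ as a function of $\log h$. Since $|\partial r|\le4r$ and $r/n\le hr^2$, (3.8) gives

$$E_\epsilon\sup_{H_n}(Z_\theta/r)^2\le C\int_{H_n}h\,\frac{dh}h\le Cn^{-\delta}.$$

Together with Lemma 3, this shows that $R_\theta/A\to1$ uniformly on $H_n$, in probability. By (3.6), $\tau=\log(h_{(\theta)}/h_0^*)=o_p(1)$, and $\partial R_\theta(h_{(\theta)})=0$ with probability tending to one.

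*Linearization.* We have $\partial^2A(h_m)=c_0^2c_3n^{-4/5}$. Lemma 3 and the mean value theorem give

$$\partial M_\theta(h_{(\theta)})=\tau n^{-4/5}(c_0^2c_3+o_p(1))+o(n^{-9/10}).$$

On the event $|\tau|\le1$, the Cauchy-Schwarz inequality gives

$$|\partial Z_\theta(h_{(\theta)})-\partial Z_\theta(h_0^*)|\le|\tau|^{1/2}\Big(\int_{-1}^1[\partial^2Z_\theta(h_0^*e^t)]^2dt\Big)^{1/2}.$$

By (3.8) the integral has expectation $O(n^{-9/5})$, so the right side is $o_p(n^{-9/10})$. The first order condition therefore reads

$$0=n^{1/10}\tau\,(c_0^2c_3+o_p(1))+T_\theta+o_p(1).$$

Now $T_\theta$ is tight and $h_{(\theta)}-h_0^*=c_0n^{-1/5}\tau(1+o_p(1))$. Hence

$$n^{3/10}(h_{(\theta)}-h_0^*)=-\frac{T_\theta}{c_0c_3}+o_p(1).\tag{3.13}$$

Taking $\theta=0$ in (3.13) and applying Lemma 5 proves Theorem 2.

Subtracting the case $\theta=0$ from the case $\theta=1$ gives

$$n^{3/10}(\hat h-\hat h_0)=\frac{T_0-T_1}{c_0c_3}+o_p(1).$$

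Since $G_0-G_1=P$, Lemma 5 proves Theorem 1, and also the joint limit stated in Section 2. □
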